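# Discrete Approximations of Strictly Convex Continuous Time Problems: a Counterexample, and a Short Convergence Proof for Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Gonçalves and Silva stated that the trapezoidal discretizations of a strictly convex linear-quadratic continuous time problem converge almost everywhere to its optimal solution. A scalar example shows that this is false under their hypotheses. We give a short proof under the additional assumption that the discrete multipliers are uniformly bounded, a property their argument uses without establishing it. The whole sequence of primal solutions then converges off a countable set, the costs converge, and strong duality and the Karush-Kuhn-Tucker conditions hold. The limit is optimal in $L^2$ but need not have bounded variation. We verify the assumption under classical sign conditions. Without it, we prove that every feasible problem of the class has no duality gap, and that a penalized scheme converges almost everywhere for a suitable, non-explicit, sequence of penalty parameters.

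**Key Words.** Linear-quadratic problems, continuous time optimization, discrete approximation, duality

## 1. Introduction

This paper concerns the problem

$$
\text{(P)}\qquad
\begin{array}{ll}
\text{Minimize} & f(x)=\displaystyle\int_0^T\Big[\tfrac12x'(t)Q(t)x(t)+a'(t)x(t)\Big]dt\\[2mm]
\text{Subject to} & B(t)x(t)-K\displaystyle\int_0^t x(s)\,ds\le c(t),\qquad x(t)\ge0,
\end{array}
$$

where $Q$ is continuous and positive definite, $K$ is constant, and $a,B,c$ have bounded variation. The trapezoidal rule turns (P) into a sequence of quadratic programs. The main theorem of Andreani, Gonçalves and Silva [1, Theorems 4.3, 4.4 and Remark 5.3] asserts that their interpolated solutions converge almost everywhere to the optimal solution of (P), that the costs converge, and that the same holds for the duals.

**That theorem is false as stated** (Example 4.1), so it cannot be proved at its printed strength. We prove two corrected forms.

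* Theorem 4.4 keeps the scheme of [1] and assumes that the discrete multipliers are uniformly bounded. Proposition 6.1 verifies this for a class containing all the numerical examples of [1].
* Theorem 6.2 assumes only that (P) is feasible, but relaxes the discrete constraints by a penalty.

Two further assertions of [1] fail even with bounded multipliers: the limit need not have bounded variation, and the dual solutions need not converge almost everywhere (Section 7). Theorem 5.1 recovers the latter property, along subsequences, where the active constraints are linearly independent.

The argument of [1] rests on Helly's theorem. This requires uniform bounds on the primal and dual solutions and on their variations, whereas [1, Lemma 4.1] bounds only the primal $L^2$ norm. We use one inequality instead, obtained by subtracting the discrete optimality conditions at two instants. It turns weak convergence into pointwise convergence. A single weak limit then gives existence, convergence, strong duality and the optimality conditions together. No bound on variations and no discretization of a continuous feasible solution is needed.

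The ingredients have precedents. Discretization in the linear case goes back to Tyndall [9] and to Buie and Abrham [2]. The sign conditions in Proposition 6.1, and the idea of reducing a dual solution until Gronwall's inequality applies, come from Tyndall [9] and Levinson [7]. Comparing pointwise quadratic programs at two instants is the idea behind Hager's regularity theorem [6]. Dontchev and Hager [4] derive such regularity from a discretization, under an independence condition, and Shvartsman and Vinter [8] obtain Hölder regularity of index $1/2$ under weaker conditions. The quadratic penalty is Courant's [3]. For a class of continuous time quadratic programs, Wen, Lur and Lu [10] obtain error bounds and weak-star convergence of discrete approximations.

We write $|\cdot|$ for Euclidean norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$. A prime denotes transposition and $\rightharpoonup$ weak convergence in $L^2$. Inequalities are componentwise. The letter $C$ denotes constants independent of the partition and of time.

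Sections 2 and 3 describe the scheme and the dual problem. Section 4 contains the counterexample and the main proof, and Section 5 treats the dual solutions. Section 6 verifies, and then removes, the bound on the multipliers. Examples and final remarks occupy Sections 7 and 8.

## 2. The Problem and its Discretization

The standing hypothesis is the following.

**(H1)** $Q:[0,T]\to\mathbb R^{N\times N}$ is continuous, symmetric and positive definite. The functions $a$, $B$, $c$, with values in $\mathbb R^N$, $\mathbb R^{m\times N}$, $\mathbb R^m$, have bounded variation. $K\in\mathbb R^{m\times N}$ is constant.

Fix $\lambda>0$ with $\xi'Q(t)\xi\ge\lambda|\xi|^2$ for all $t,\xi$. The data $D=(Q,a,B,c)$ are bounded, and the set $\Omega$ of their continuity points has countable complement. We pose (P) in $L^2$, with constraints holding almost everywhere. If its solution has bounded variation, it is also the minimizer in that smaller class. Put

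$$
(Vx)(t)=\int_0^tx,\qquad (V^*w)(t)=\int_t^Tw,\qquad A=B-KV,\qquad A^*=B'-K'V^*.
$$

Let $l=l_n\to\infty$, $h=T/l$ and $t_i=ih$. The partitions need not be nested. Identify a nodal vector $(x_0,\dots,x_l)$ with the step function equal to $x_i$ on

$$I_i=[t_i-h/2,\ t_i+h/2)\cap[0,T].$$

The lengths $|I_i|$ are the trapezoidal weights. Let $D_n=(Q_n,a_n,B_n,c_n)$ equal $D(t_i)$ on $I_i$. On step functions define the mutually adjoint operators

$$
(V_nx)_i=\sum_{j<i}|I_j|x_j+\kappa_i|I_i|x_i,\qquad
(V_n^*w)_i=\sum_{j>i}|I_j|w_j+\kappa_i|I_i|w_i,
$$

where $\kappa_0=\kappa_l=1$ and $\kappa_i=1/2$ otherwise. They differ from $V$ and $V^*$ only through the cell containing $t$, so

$$
\sup|V_nu-Vu|\le h\sup|u|,\qquad \sup|V_n^*u-V^*u|\le h\sup|u|. \tag{1}
$$

With $A_n=B_n-KV_n$, the discrete problem is

$$
(\mathrm P_n)\qquad \text{Minimize } f_n(x)=\tfrac12\langle x,Q_nx\rangle+\langle a_n,x\rangle\quad\text{subject to } A_nx\le c_n,\ x\ge0 .
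$$

This is exactly the program of [1, Section 2], where the constraints at the two end nodes are multiplied by $1/2$. We write $\hat u$ for the piecewise linear interpolant of the nodal values of $u$.

## 3. The Dual Problem and Basic Results

The dual problem of [1], written without expanding the square, is

$$
\text{(D)}\qquad \text{Maximize } g(\theta)=-\tfrac12\langle\xi,Q^{-1}\xi\rangle-\langle c,w\rangle\quad\text{subject to } \theta=(w,\mu)\ge0,
$$

where $\xi=a+A^*w-\mu$ and $\theta\in L^2$. The discrete dual $(\mathrm D_n)$, with cost $g_n$, is defined in the same way from the discrete data.

**Proposition 3.1.** *Let $x$ be feasible for* (P) *and let $\theta\ge0$. Then $g(\theta)\le f(x)$. If the Karush-Kuhn-Tucker conditions*

$$
\mu=Qx+a+A^*w,\qquad \langle\mu,x\rangle=0,\qquad\langle w,c-Ax\rangle=0 \tag{2}
$$

*hold, then $g(\theta)=f(x)$, $\theta$ solves* (D), *and $x$ is the unique solution of* (P). *The same is true for $(\mathrm P_n)$ and $(\mathrm D_n)$.*

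**Proof.** With $r=Qx+\xi$, expansion gives

$$
f(x)-g(\theta)=\tfrac12\langle r,Q^{-1}r\rangle+\langle\mu,x\rangle+\langle w,c-Ax\rangle .
$$

The three terms are nonnegative, and (2) says that they vanish. Any other optimal $z$ then also has zero gap with $\theta$, so $Qz=-\xi=Qx$. $\square$

We use one standard fact: a feasible, strictly convex quadratic program in finitely many variables has a unique solution, and Karush-Kuhn-Tucker multipliers exist at that solution [5]. So if $(\mathrm P_n)$ is feasible, its solution $x_n$ has a *multiplier* $w_n$. This means that, with $y_n=KV_nx_n$ and $p_n=K'V_n^*w_n$, we have at every $t$

$$
\begin{aligned}
&\mu_n:=Q_nx_n+a_n+B_n'w_n-p_n\ge0, && x_n\ge0, && x_n'\mu_n=0,\\
&\sigma_n:=c_n+y_n-B_nx_n\ge0, && w_n\ge0, && w_n'\sigma_n=0 .
\end{aligned} \tag{3}
$$

The pairs $\theta_n=(w_n,\mu_n)$ are the solutions of $(\mathrm D_n)$.

## 4. Hypotheses and Convergence Results

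Besides (H1), the hypotheses of [1] are (H2), that all $(\mathrm P_n)$ and $(\mathrm D_n)$ are feasible, and (H3), that $f$ is bounded above on the feasible set of (P). They do not suffice.

**Example 4.1.** Take $T=2$, $N=1$, $Q=1$, $a=0$, $B=0$, $K=(1,-1)'$ and $c(t)=(t-1)_+\,(-1,1)'$. The constraints say that

$$x\ge0,\qquad\int_0^tx=(t-1)_+ .$$

The only feasible function is the indicator $\bar x$ of $[1,2]$, and $f(\bar x)=1/2$. So (H1) and (H3) hold.

Use the nested partitions with $h=2^{-n}$, $n\ge1$. The discrete constraints amount to $x\ge0$, $x_0=0$ and

$$
x_{i-1}+x_i=0\quad(0<t_i\le1),\qquad x_{i-1}+x_i=2\quad(t_i>1).
$$

They have exactly one solution. It vanishes up to $t=1$ and continues $2,0,2,0,\dots$ Since $\theta=0$ is dual feasible, (H2) holds.

However, $f_n(x_n)=1\ne f(\bar x)$ for every $n$. Moreover, $|\hat x_n-\bar x|\ge1/2$ on a set of measure $1/2$. No subsequence of the costs converges to $f(\bar x)$, and no subsequence of the solutions converges to $\bar x$ almost everywhere.

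We therefore replace (H2) and (H3) by the following hypothesis.

**(H2\*)** Every $(\mathrm P_n)$ is feasible, and the multipliers are chosen so that $\sup_n\sup_t|w_n(t)|<\infty$.

This is part of what the application of Helly's theorem in [1, Lemma 4.2] presupposes.

**Lemma 4.2.** *Under* (H1) *and* (H2\*), *the functions $x_n$ and $\mu_n$ are uniformly bounded, and for all $s,t\in[0,T]$,*

$$
|x_n(t)-x_n(s)|^2\le C\big(|D_n(t)-D_n(s)|+|t-s|+h\big). \tag{4}
$$

**Proof.** Since $w_n$ is uniformly bounded, so is $p_n$. The equation $x_n'\mu_n=0$ gives $\lambda|x_n|\le|a_n+B_n'w_n-p_n|\le C$, and this bounds $\mu_n$ too.

Write $\Delta u=u(t)-u(s)$. By (1), $|\Delta y_n|+|\Delta p_n|\le C(|t-s|+h)$. Subtracting (3) at the two instants gives

$$
\Delta\mu_n=Q_n(t)\Delta x_n+B_n'(t)\Delta w_n+e,\qquad \Delta\sigma_n=-B_n(t)\Delta x_n+d,
$$

where

$$
e=(\Delta Q_n)x_n(s)+\Delta a_n+(\Delta B_n)'w_n(s)-\Delta p_n,\qquad d=\Delta c_n+\Delta y_n-(\Delta B_n)x_n(s).
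$$

Thus $|e|+|d|\le C(|\Delta D_n|+|t-s|+h)$. Complementarity gives

$$(\Delta x_n)'\Delta\mu_n=-x_n'(t)\mu_n(s)-x_n'(s)\mu_n(t)\le0,$$

and likewise $(\Delta w_n)'\Delta\sigma_n\le0$. When these two inequalities are added, the terms in $B_n(t)$ cancel. What remains is

$$
\lambda|\Delta x_n|^2\le-(\Delta x_n)'e-(\Delta w_n)'d\le C(|e|+|d|).\qquad\square
$$

**Lemma 4.3.** *Assume* (H1) *and* (H2\*), *and let $x_n\rightharpoonup x$ along a subsequence. Then, for a suitable representative of $x$, the same subsequence satisfies $x_n(s_n)\to x(t)$ whenever $s_n\to t\in\Omega$.*

**Proof.** Fix $t\in\Omega$ and $\varepsilon>0$. By (4) there is an interval $J$, a neighborhood of $t$ in $[0,T]$, such that $|x_n(s)-x_n(t)|\le\varepsilon$ for all $s\in J$ and all large $n$. So $x_n(t)$ lies within $\varepsilon$ of the mean of $x_n$ over $J$, and these means converge by weak convergence. As $\varepsilon$ is arbitrary, $x_n(t)$ is a Cauchy sequence and $x_n(s_n)$ has the same limit. By bounded convergence, the pointwise limit equals $x$ almost everywhere. $\square$

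**Theorem 4.4.** *Assume* (H1) *and* (H2\*). *Then* (P) *has a unique optimal solution $\bar x$, and the following hold.*

a) *The whole sequences $x_n$ and $\hat x_n$ are uniformly bounded and converge to (a representative of) $\bar x$ at every point of $\Omega$. In particular, they converge almost everywhere and in $L^2$.*

b) *$f_n(x_n)\to f(\bar x)$ and $f(\hat x_n)\to f(\bar x)$.*

c) *The sequence $\theta_n$ has weak limit points. Each such point $\theta$ is essentially bounded, satisfies* (2) *with $\bar x$, and solves* (D), *with $g(\theta)=f(\bar x)$.*

**Proof.** By Lemma 4.2, every subsequence has a further subsequence along which $(x_n,w_n,\mu_n)\rightharpoonup(x,w,\mu)$. The limits are nonnegative and essentially bounded.

At every point of $\Omega$ we have $D_n\to D$ and, by Lemma 4.3, $x_n\to x$. By (1) and weak convergence, we also have $y_n\to KVx$ and $p_n\to K'V^*w$ pointwise. All these functions, and $w_n$, are uniformly bounded. Hence, in the norm of $L^2$,

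$$
x_n\to x,\qquad \sigma_n\to c-Ax,\qquad \mu_n-B'w_n\to Qx+a-K'V^*w .
$$

It follows that $x$ is feasible and that $\mu=Qx+a+A^*w$. In each of the equations $\langle\mu_n,x_n\rangle=0$ and $\langle w_n,\sigma_n\rangle=0$, one factor converges weakly and the other strongly, so both pass to the limit. Thus (2) holds. By Proposition 3.1, $x$ is the unique optimal solution $\bar x$, and c) follows.

Since $\bar x$ is its only weak limit point, the whole bounded sequence $x_n$ converges weakly to $\bar x$. Apply Lemma 4.3 to the whole sequence. This gives a), because $\hat x_n(t)$ is a convex combination of the values of $x_n$ at two nodes within $h$ of $t$. Bounded convergence gives b). $\square$

This completes the main proof. Part c) is strong duality. Since the integrands in the last two equations of (2) are nonnegative, it also gives the Karush-Kuhn-Tucker conditions at almost every $t$.

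## 5. Duality

It remains to examine the interpolated dual solutions. The *active gradients* at $t$ are the rows $B_k(t)$ for which $(A\bar x)_k(t)=c_k(t)$, together with the $j$-th unit vectors for which $\bar x_j(t)=0$.

**Theorem 5.1.** *Assume* (H1) *and* (H2\*). *Then $g_n(\theta_n)\to f(\bar x)$ and $g(\hat\theta_n)\to f(\bar x)$. If $\theta_n\rightharpoonup\theta$ along a subsequence, then along it $\hat\theta_n(t)\to\theta(t)$ at almost every $t$ where the active gradients are linearly independent.*

**Proof.** The first limit follows from $g_n(\theta_n)=f_n(x_n)$. For the second, it suffices to consider a subsequence with $\theta_n\rightharpoonup\theta=(w,\mu)$. The uniformly bounded functions $w_n$ and $\hat w_n$ have the same integral over each $[t_i,t_{i+1}]$, so $\hat w_n\rightharpoonup w$.

Let $t\in\Omega$, and interpolate the first equation of (3) between the two nodes adjacent to $t$. By (1) and Lemma 4.3,

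$$
B'(t)\hat w_n(t)-\hat\mu_n(t)\ \longrightarrow\ -Q(t)\bar x(t)-a(t)+K'(V^*w)(t). \tag{5}
$$

By (2), the right side equals $B'(t)w(t)-\mu(t)$ almost everywhere. So $a+A^*\hat w_n-\hat\mu_n\to a+A^*w-\mu$ boundedly and almost everywhere. Hence $g(\hat\theta_n)\to g(\theta)=f(\bar x)$.

A constraint that is inactive at $t\in\Omega$ is, for large $n$, inactive in $(\mathrm P_n)$ at both adjacent nodes. So for almost every $t$, both $\theta(t)$ and, for large $n$, $\hat\theta_n(t)$ vanish outside the active indices. On such vectors the map $(w,\mu)\mapsto B'(t)w-\mu$ is injective when the active gradients are independent. Then (5) gives $\hat\theta_n(t)\to\theta(t)$. $\square$

## 6. The Bound on the Multipliers

Both results of this section use the pointwise identity $x_n'\mu_n+w_n'\sigma_n=0$, that is,

$$
x_n'Q_nx_n+(a_n-p_n)'x_n+(c_n+y_n)'w_n=0 . \tag{6}
$$

**Proposition 6.1.** *Assume* (H1), *$K\ge0$ and $c\ge0$. Assume also that there is $\delta>0$ such that, for all $t$, every entry of $B(t)$ is either zero or at least $\delta$. Then the multipliers can be chosen so that* (H2\*) *holds.*

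**Proof.** The point $0$ is feasible for $(\mathrm P_n)$. The multipliers form a nonempty closed subset of an orthant, so we may choose $w_n$ with the least sum of nodal components. Since $c_n+y_n\ge0$, (6) gives $\lambda|x_n|\le|a_n-p_n|$. Therefore

$$\gamma_n:=|Q_nx_n+a_n-p_n|\le C(1+|p_n|).$$

Suppose that the $k$-th component of $w_n(t_i)$ exceeds $\gamma_n(t_i)/\delta$. Then the $j$-th component of $\mu_n(t_i)$ is positive whenever $B_{kj}(t_i)\ne0$. Lower that component of $w_n(t_i)$ slightly to obtain $\tilde w\ge0$, and define $\tilde\mu$ from $\tilde w$ as in (3). Since $K\ge0$, this can only lower $p_n$, so $\tilde\mu\ge0$. Since $c_n\ge0$,

$$
\langle\tilde\mu,x_n\rangle+\langle\tilde w,\sigma_n\rangle=\langle x_n,Q_nx_n+a_n\rangle+\langle c_n,\tilde w\rangle\le\langle x_n,Q_nx_n+a_n\rangle+\langle c_n,w_n\rangle=0 .
$$

Thus $\tilde w$ is a multiplier with a smaller sum, a contradiction.

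Consequently $|w_n(t_i)|\le C+Ch\sum_{j\ge i}|w_n(t_j)|$. When $Ch\le1/2$, backward induction gives

$$|w_n(t_i)|\le2C(1+2Ch)^{l-i}\le2Ce^{2CT}.$$

Only finitely many $n$ remain, and they do not affect boundedness. $\square$

A perturbed discrete problem is mentioned in [1, Section 4] but not specified. We use the following one, for $\varepsilon>0$:

$$
(\mathrm P_n^\varepsilon)\qquad\text{Minimize } f_n(x)+\frac{\|u\|^2}{2\varepsilon}\quad\text{subject to } A_nx-u\le c_n,\quad x,u\ge0 .
$$

It is always feasible. Let $(x_n^\varepsilon,u_n^\varepsilon)$ be its solution and $v_n^\varepsilon$ its value.

**Theorem 6.2.** *Assume* (H1) *and that* (P) *is feasible. Then* (P) *has a unique solution $\bar x\in L^2$, and $\sup_{\theta\ge0}g(\theta)=f(\bar x)$. Moreover, there are positive numbers $\varepsilon_n\to0$ such that $\hat x_n^{\varepsilon_n}\to\bar x$ almost everywhere and in $L^2$, and $v_n^{\varepsilon_n}\to f(\bar x)$.*

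**Proof.** *Fixed $\varepsilon$.* The program $(\mathrm P_n^\varepsilon)$ is the discretization of a problem $(\mathrm P^\varepsilon)$ of type (P) in the variable $(x,u)$. Its data are $\operatorname{diag}(Q,I/\varepsilon)$, $(a,0)$, $(B,-I)$, $(K,0)$ and $c$, and they satisfy (H1).

The conditions (3) for the variable $u$ give $u_n=\varepsilon w_n$, where we omit the superscript $\varepsilon$. So (6) becomes

$$
x_n'Q_nx_n+\varepsilon|w_n|^2+(a_n-p_n)'x_n+(c_n+y_n)'w_n=0. \tag{7}
$$

On integration, $\langle p_n,x_n\rangle$ and $\langle y_n,w_n\rangle$ cancel. Hence $x_n$ and $w_n$ are bounded in $L^2$, so $p_n$ and $y_n$ are uniformly bounded. Now (7) bounds $w_n$ uniformly, with a constant depending on $\varepsilon$.

Theorem 4.4 therefore applies. Problem $(\mathrm P^\varepsilon)$ has a solution $(x^\varepsilon,u^\varepsilon)$, whose value $v^\varepsilon$ is attained by the dual. Also $v_n^\varepsilon\to v^\varepsilon$, and $\hat x_n^\varepsilon\to x^\varepsilon$ almost everywhere and in $L^2$.

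*The limit $\varepsilon\to0$.* Let $v$ be the infimum of (P), which is finite. We have

$$f(x^\varepsilon)+\|u^\varepsilon\|^2/(2\varepsilon)=v^\varepsilon\le v.$$

Since $f$ is coercive, $x^\varepsilon$ is bounded in $L^2$ and $\|u^\varepsilon\|\to0$. Every weak limit point of $x^\varepsilon$ is thus feasible for (P), and is optimal by weak lower semicontinuity. By strict convexity there is only one optimal solution $\bar x$. Hence $x^\varepsilon\rightharpoonup\bar x$, $f(x^\varepsilon)\to v$ and $v^\varepsilon\to v$. Furthermore,

$$
\tfrac\lambda2\|x^\varepsilon-\bar x\|^2\le f(x^\varepsilon)-f(\bar x)-\langle Q\bar x+a,\,x^\varepsilon-\bar x\rangle\to0 .
$$

The dual cost of $(\mathrm P^\varepsilon)$ is $g(w,\mu)-\frac\varepsilon2\|w+\nu\|^2$, where $\nu$ is the multiplier of $u\ge0$. So $\sup g\ge v^\varepsilon$ for every $\varepsilon$, and Proposition 3.1 gives $\sup g=v$.

*Choice of $\varepsilon_n$.* Choose $\eta_k\downarrow0$ with $\|x^{\eta_k}-\bar x\|\le2^{-k}$. Then $x^{\eta_k}\to\bar x$ almost everywhere. By Egorov's theorem there are integers $n_1<n_2<\cdots$ and sets $E_k$ of measure at most $2^{-k}$ such that, for $n\ge n_k$,

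$$
\sup_{t\notin E_k}|\hat x_n^{\eta_k}(t)-x^{\eta_k}(t)|+\|\hat x_n^{\eta_k}-x^{\eta_k}\|+|v_n^{\eta_k}-v^{\eta_k}|\le1/k .
$$

Set $\varepsilon_n=\eta_k$ for $n_k\le n<n_{k+1}$, and $\varepsilon_n=1$ for $n<n_1$. Almost every $t$ lies in only finitely many $E_k$, and the assertions follow. $\square$

## 7. Examples

**Example 7.1.** The five numerical examples of [1, Section 7] have $B=I$, $K=2I$ and $c\ge0$. Proposition 6.1 applies, so Theorem 4.4 proves the convergence observed there.

The next two examples, with $T=N=1$, satisfy (H1)–(H3) as well as (H2\*). They show that the two remaining assertions of [1] cannot be added to Theorem 4.4.

**Example 7.2.** Take $a=-1$, $B=c=1$, $K=0$ and $Q(t)=2+t\sin(1/t)$, with $Q(0)=2$. Since $1\le Q\le3$, we may take $w_n=0$, and the solution is $\bar x=1/Q$. It is continuous and has infinite variation, so it is not equal almost everywhere to a function of bounded variation.

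**Example 7.3.** Take $Q=1$, $a=-2$, $B=c=(1,1)'$ and $K=0$. Then $x_n=\bar x=1$. Every $w\ge0$ whose two components add up to $1$ is a multiplier, so the dual solution is not unique. Let the nodal values of $w_n$ alternate between $(1,0)'$ and $(0,1)'$. Then $\hat w_n\rightharpoonup(1/2,1/2)'$, while its first component differs from $1/2$ by at least $1/4$ on half of the interval. No subsequence converges almost everywhere.

## 8. Final Considerations

Strict convexity and discrete feasibility do not make the trapezoidal scheme converge. A uniform bound on the multipliers does, through the single estimate (4). The same estimate, applied to the penalized problem, handles every feasible problem satisfying (H1).

Two questions are not settled here. Does the unperturbed primal sequence converge almost everywhere under a Slater condition, when the multipliers may concentrate into measures? Can the parameters $\varepsilon_n$ of Theorem 6.2 be chosen explicitly from the data?

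## References

[1] Andreani, R., Gonçalves, P. S. and Silva, G. N., *Discrete approximations for strict convex continuous time problems and duality*, Computational & Applied Mathematics, Vol. 23, pp. 81-105, 2004.

[2] Buie, R. N. and Abrham, J., *Numerical solutions to continuous linear programming problems*, Zeitschrift für Operations Research, Vol. 17, pp. 107-117, 1973.

[3] Courant, R., *Variational methods for the solution of problems of equilibrium and vibrations*, Bulletin of the American Mathematical Society, Vol. 49, pp. 1-23, 1943.

[4] Dontchev, A. L. and Hager, W. W., *A new approach to Lipschitz continuity in state constrained optimal control*, Systems & Control Letters, Vol. 35, pp. 137-143, 1998.

[5] Fletcher, R., *Practical Methods of Optimization*, 2nd Ed., John Wiley & Sons, New York, 1987.

[6] Hager, W. W., *Lipschitz continuity for constrained processes*, SIAM Journal on Control and Optimization, Vol. 17, pp. 321-338, 1979.

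[7] Levinson, N., *A class of continuous linear programming problems*, Journal of Mathematical Analysis and Applications, Vol. 16, pp. 73-83, 1966.

[8] Shvartsman, I. A. and Vinter, R. B., *On the regularity of optimal controls for state constrained problems*, Proceedings of the IEEE Conference on Decision and Control, 2004.

[9] Tyndall, W. F., *A duality theorem for a class of continuous linear programming problems*, Journal of the Society for Industrial and Applied Mathematics, Vol. 13, pp. 644-666, 1965.

[10] Wen, C.-F., Lur, Y.-Y. and Lu, T.-H., *Continuous-time quadratic programming problems: approximate solutions and error estimation*, Taiwanese Journal of Mathematics, Vol. 16, pp. 579-604, 2012.
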